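\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\sBF}{\mathrm{sBF}}
\newcommand{\hc}{\widehat c}

\title{\bf Sharp dimension limits for conjugate Bayesian edge tests\\ in Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Leday and Richardson test conditional independence with closed-form Bayes factors and tail probabilities, under an inverse-Wishart prior tuned by marginal likelihood. This article determines how many variables $p\geq4$ these tests can accommodate when the $n$ observations come from a fixed Gaussian distribution. There is an exact transition at $n=p^2$. For $n\geq p^2$ and every data set with nonsingular sample covariance, the test statistic and the sample partial correlation differ on Fisher's scale by at most $\frac12\log\{(n+p+1)/(n+1-p^2)\}$, and this constant is optimal even under the null hypothesis. For $n<p^2$, the worst-case type I error equals one at every nominal level. The worst-case error converges to the nominal level if and only if $p^4=o(n)$. Our remaining results assume $\log p=o(n)$. Among models with at least one correlation bounded away from zero, uniform consistency of the scaled Bayes factor has its threshold at $p^4=9n\log n$. When $p^4/n\to\infty$, error control already fails on well-conditioned graphs with two edges. On one such graph it fails for every tuning that reduces the Frobenius error of the sample correlation matrix by a fixed fraction.

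\section{Introduction}

In a Gaussian graphical model, two variables are joined by an edge when the corresponding entry of the precision matrix $\Omega=\Sigma^{-1}=\{\omega_{ij}\}$ is nonzero. The graph can therefore be inferred by testing each hypothesis $\omega_{ij}=0$ and correcting for multiplicity \citep{drton}. The sample partial correlation gives an exact test whenever the sample size $n$ exceeds the number of variables $p$. To go beyond this range, a popular strategy is to shrink the sample covariance matrix linearly before inverting it \citep{schafer}. \citet{leday}, building on \citet{giudici}, gave this strategy a Bayesian form. They obtain a Bayes factor and a beta tail probability for each edge from a single inverse-Wishart prior, whose degrees of freedom maximize the marginal likelihood \citep{chen,hannart}. The resulting procedure runs on thousands of variables in seconds.

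The theory of this procedure leaves two questions open. First, consistency of the Bayes factor is established with both $p$ and the degrees of freedom held fixed. Second, the beta law is exact after the nuisance regression coefficients have been averaged over their prior, whereas the usual error rates refer to a fixed covariance matrix. The closest work that we know of is that of \citet{bernal19}, who adjust the null density of a partial correlation for shrinkage, and \citet{bernal21}, who show that shrinkage biases partial correlations nonlinearly and can reorder them. To our knowledge, neither the largest possible bias under data-driven tuning nor the dimensions at which it invalidates the tests have been determined. General impossibility results such as that of \citet{wasserman} do not settle the matter, since they concern $p$ of the order of $n$ or larger.

This article answers both questions for the tuned procedure, with matching upper and lower bounds. The main result is a deterministic inequality. For $n\geq p^2$, marginal likelihood tuning changes any residual sum of squares by at most a fraction $p(p+1)/(n+p+1)$ of its new value, however ill-conditioned the data may be. We construct null models that approach this bound, and that drive the type I error to one as soon as $n<p^2$. It follows that the tail probabilities are asymptotically valid for all covariance matrices exactly when $p^4=o(n)$. We also locate the threshold for uniform consistency of the scaled Bayes factor at $p^4=9n\log n$, among models with at least one non-vanishing correlation. Last, we show that the $p^4$ barrier persists on sparse, well-conditioned graphs, and that it can be avoided there only by giving up the gain that shrinkage brings to estimation. These last results assume $\log p=o(n)$.

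Section~\ref{bg} describes the procedure and bounds the derivative of the marginal likelihood. Section~\ref{finite} gives the finite-sample inequality and the extremal model. Section~\ref{asymp} derives the thresholds for error control and consistency, and Section~\ref{sparse} treats sparse graphs and other tuning rules. Proofs are collected in the Appendix.

\section{Background}\label{bg}

\subsection{Notation}

We observe $n\geq3$ independent Gaussian vectors in dimension $p\geq4$, with a common mean and a positive definite covariance matrix $\Sigma$. Centring the columns of the data matrix and scaling them to squared length $n$ gives a matrix $Y$. We write $S=Y^TY=nR$, so that $R$ is the sample correlation matrix, and denote the eigenvalues of $S$ by $e_1\leq\dots\leq e_p$.

For a pair $a=\{i,j\}$ with complement $b$, the Schur complement of a matrix $A$ is $A_{aa.b}=A_{aa}-A_{ab}A_{bb}^{-1}A_{ba}$. For a $2\times2$ positive definite matrix we put $r(A)=A_{12}(A_{11}A_{22})^{-1/2}$. The symbol $\preceq$ denotes the positive semidefinite order, $\|\cdot\|_F$ the Frobenius norm, $W_2(A,k)$ the Wishart distribution with $k$ degrees of freedom, and $\Phi$ the standard normal distribution function. We use throughout
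\[
\nu=n+p+1,\qquad \varepsilon=\frac{p(p+1)}{\nu},\qquad \phi(x)=x-1-\log x\geq0 .
\]
Note that $\varepsilon<1$ if and only if $n\geq p^2$. In asymptotic statements $n\to\infty$, while $p$ and $\Sigma$ may depend on $n$.

\subsection{The conjugate edge statistics}

\citet{leday} model the rows of $Y$ as $N_p(0,\Sigma)$ and give $\Sigma$ an inverse-Wishart prior with $\delta>p+1$ degrees of freedom and mean $I_p$. Put
\[
c=\delta-p-1,\qquad N=\delta+n=c+\nu .
\]
The posterior mean of $\Sigma$ is $\widehat\Sigma_c=(S+cI_p)/(n+c)$. Inference on the pair $a=\{i,j\}$ rests on the matrix
\begin{equation}\label{Z}
Z=(S+cI_p)_{aa.b}-cI_2=Y_a^TMY_a,\qquad M=(I+c^{-1}Y_bY_b^T)^{-1},
\end{equation}
through $r_z=r(Z)$ and $r_q=r(Z+cI_2)$. The scaled Bayes factor in favour of the edge (their Corollary~1) is
\[
\sBF_{ij}=\frac{K(N)}{K(\delta)}\,(1-r_q^2)^{-N/2},\qquad
K(x)=\frac{\Gamma(\frac x2)\Gamma(\frac{x-1}2)}{\Gamma^2(\frac{x+1}2)} .
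\]
The tail probability $P_{ij}$ (their Section~4.3) is the probability that a $Beta(1/2,(n-1)/2)$ variable exceeds the observed $r_z^2$.

When $S$ is nonsingular, the classical counterparts of $Z$ and $r_z$ are the residual matrix $U=S_{aa.b}$ and the sample partial correlation $r_u=r(U)$. We write $\zeta_z=\artanh r_z$ and $\zeta_u=\artanh r_u$ for the Fisher transforms. Unless stated otherwise, $a=\{1,2\}$.

\subsection{Choice of hyperparameter}

Up to a constant, the log marginal likelihood is
\[
\ell(c)=\log\Gamma_p\Bigl(\frac N2\Bigr)-\log\Gamma_p\Bigl(\frac\delta2\Bigr)+\frac{p\delta}2\log c-\frac N2\sum_{l=1}^p\log(c+e_l),
\]
where $\Gamma_p$ is the multivariate gamma function. Let $\hc$ be any maximizer of $\ell$ on $[0,\infty]$, with all quantities defined at the end points by their limits. Except in Section~\ref{tuning}, the procedure uses $c=\hc$. We do not need $\ell$ to be concave, as our arguments use only the following description of its derivative.

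\begin{proposition}\label{score}
For $0<c<\infty$,
\[
2\ell'(c)=g(c)-\sum_{l=1}^p\phi\Bigl(\frac N{c+e_l}\Bigr),
\]
where $g$ does not depend on the data, $cg(c)\to p(p+1)$ as $c\to0$, and
\begin{enumerate}[(i)]
\item $g(c)\leq\varepsilon\,\phi(N/c)$ if $n\geq p-1$;
\item $g(c)\leq p(p+1)\bigl[c^{-1}-\{2(c+p)\}^{-1}\bigr]$;
\item $g(c)\geq\{p(p-1)/(2\nu)\}\,\phi(N/c)$.
\end{enumerate}
\end{proposition}

\section{Finite-sample distortion}\label{finite}

\subsection{A bound for every data set}

In this section we compare $Z$ with $U$. For nonsingular $S$, define $\eta(c)\in[0,1)$ by
\begin{equation}\label{eta}
\artanh\sqrt{\eta(c)}=\arsinh\sqrt{c/e_1}-\arsinh\sqrt{c/e_p}.
\end{equation}
Differentiating with respect to $\sqrt c$ shows that $\eta$ is nondecreasing. This quantity controls both the distortion of the statistic and the data-dependent part of $\ell'$.

\begin{proposition}\label{kant}
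If $S$ is nonsingular, then for every $c>0$ and every pair $a$,
\[
\{1-\eta(c)\}Z\preceq U\preceq Z\qquad\text{and}\qquad|\zeta_z-\zeta_u|\leq-\tfrac12\log\{1-\eta(c)\}.
\]
\end{proposition}

\begin{proposition}\label{entropy}
If $S$ is nonsingular, then $\sum_{l}\phi\{N/(c+e_l)\}\geq\eta(c)\,\phi(N/c)$ for every $c>0$.
\end{proposition}

Proposition~\ref{kant} is an inequality of Kantorovich type, and we prove it by the chord argument that is standard for such inequalities \citep{marshall}. The useful point is that the same factor $\phi(N/c)$ appears in Propositions~\ref{score}(i) and~\ref{entropy}. It cancels, so that $\ell$ is strictly decreasing wherever $\eta(c)>\varepsilon$. This gives our main result.

\begin{theorem}\label{upper}
Let $n\geq p^2$ and let $S$ be nonsingular. Then $\eta(\hc)\leq\varepsilon$. Hence, for every pair of variables, $(1-\varepsilon)Z\preceq U\preceq Z$ and
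\[
|\zeta_z-\zeta_u|\leq\Delta,\qquad \Delta=\frac12\log\frac{n+p+1}{n+1-p^2}.
\]
\end{theorem}

\begin{remark}
The two bounds also hold for any positive definite prior mean $D$, even one fitted to the data, provided that $c$ maximizes the marginal likelihood given $D$. In that case $Z=(S+cD)_{aa.b}-cD_{aa.b}$. To see this, choose $A$ with $A_{ab}=0$ and $A^TDA=I_p$. Replacing $(S,D)$ by $(A^TSA,I_p)$ shifts $\ell$ by a constant and transforms $Z$ and $U$ by the same congruence, and the proof of Theorem~\ref{upper} does not use the standardization.
\end{remark}

\subsection{An extremal model}

We next show that neither the constant $\Delta$ nor the condition $n\geq p^2$ can be improved. Let $V,W,\xi_1,\xi_2,X_5,\dots,X_p$ be independent standard normal variables and, for $\tau,h>0$, set
\begin{equation}\label{extremal}
X_1=W+\tau\xi_1,\qquad X_2=W+\tau\xi_2,\qquad X_3=V,\qquad X_4=V+hW .
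\end{equation}
The covariance matrix is positive definite, and $\omega_{12}=0$ because $X_3$ and $X_4$ determine $W$. The common cause of $X_1$ and $X_2$ is thus observed, but only through a contrast of small variance, which is where shrinkage acts most strongly.

\begin{theorem}\label{lower}
\begin{enumerate}[(i)]
\item Let $n\geq p^2$ and $\kappa=\varepsilon/(1-\varepsilon)$. Under model~\eqref{extremal}, as $h\to0$ and then $\tau\to0$, we have $\hc\to0$ almost surely, and $(r_z,r_q,r_u)$ converges in distribution to $(r^*,r^*,r(U_0))$, where
\[
r^*=r\Bigl(U_0+\kappa\,\frac{1_21_2^T}{1_2^TU_0^{-1}1_2}\Bigr),\qquad U_0\sim W_2(I_2,n-p+1),\qquad 1_2=(1,1)^T.
\]
For every $\Delta'<\Delta$ there is therefore a $\Sigma$ with $\omega_{12}=0$ and $\Pr(\zeta_z-\zeta_u>\Delta')>0$.
\item Let $n<p^2$. Then $\sup_{\Sigma:\,\omega_{12}=0}\Pr(r_z>t)=1$ for every $t<1$.
\end{enumerate}
\end{theorem}

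\begin{remark}
By part (ii), when $n<p^2$ the test cannot be repaired by replacing the beta law with another reference distribution that depends only on $n$ and $p$. Every critical value below one has worst-case type I error equal to one.
\end{remark}

\begin{remark}
The null standard deviation of $\zeta_u$ is about $n^{-1/2}$, so $\sqrt n\,\Delta$ is the largest distortion in standard errors. With $p=10$ it equals $1.8$ at $n=10^3$. With $p=50$ it equals $14.6$ at $n=10^4$, and is still $1.3$ at $n=10^6$.
\end{remark}

\section{Error control and consistency}\label{asymp}

\subsection{Type I error}

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. The worst-case probabilities of reporting a false edge, and a false edge of positive sign, are
\[
\pi_n=\sup_{\Sigma:\,\omega_{12}=0}\Pr(P_{12}\leq\alpha),\qquad
\pi_n^+=\sup_{\Sigma:\,\omega_{12}=0}\Pr(P_{12}\leq\alpha,\ r_z>0).
\]

\begin{corollary}\label{size}
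For any sequence $p=p_n\geq4$, with $\mu_n=p^2/(2\sqrt n)$,
\[
\pi_n^+=\Phi(\mu_n-z)+o(1)
\]
and
\[
\Phi(\mu_n-z)+\Phi(-\mu_n-z)-o(1)\leq\pi_n\leq2\Phi(\mu_n-z)+o(1).
\]
In particular, $\pi_n\to\alpha$ if and only if $p^4/n\to0$, and $\pi_n\to1$ if $p^4/n\to\infty$.
\end{corollary}

\begin{remark}
Corollary~\ref{size} does not contradict the beta law of \citet{leday}, which concerns a fixed $\delta$ and random regression coefficients. It identifies the range of dimensions in which that law carries over, uniformly, to fixed covariance matrices. Within this range no condition on sparsity or eigenvalues is needed.
\end{remark}

\subsection{Consistency}

At $c=\infty$ every scaled Bayes factor equals one. To keep $\hc$ finite we therefore ask that the model contain some dependence. Fix $\rho\in(0,1)$, and let $\mathcal M_\rho$ be the set of positive definite matrices $\Sigma$ in which at least one pair of variables has marginal correlation $\rho$ or more in absolute value.

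\begin{theorem}\label{cons}
\begin{enumerate}[(i)]
\item Suppose that $\limsup p^4/(n\log n)<9$, and let $\Sigma_n\in\mathcal M_\rho$ be any sequence. Then $\sBF_{12}\to0$ in probability if $\omega_{12}=0$ for all $n$, and $\sBF_{12}\to\infty$ in probability if $|\omega_{12}|\geq\rho(\omega_{11}\omega_{22})^{1/2}$ for all $n$.
\item Suppose that $\liminf p^4/(n\log n)>9$ and $\log p=o(n)$. Then there are $\Sigma_n\in\mathcal M_\rho$ with $\omega_{12}=0$ such that $\Pr(\sBF_{12}\geq1)\to1$.
\end{enumerate}
\end{theorem}

\section{Sparse and well-conditioned graphs}\label{sparse}

\subsection{A star with isolated vertices}

Model~\eqref{extremal} is nearly singular, and one might hope that the usual regularity conditions allow a much larger dimension. They do not. In the \emph{star model} with $d\geq2$ leaves and strength $\theta>0$, the variables $\xi_1,\dots,\xi_d,X_{d+1},\dots,X_p$ are independent standard normal, and
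\begin{equation}\label{star}
X_i=\theta X_{d+1}+\xi_i,\qquad 1\leq i\leq d .
\end{equation}
The graph has $d$ edges, none of which joins two leaves. For fixed $d$ and bounded $\theta$, the eigenvalues of $\Sigma$ are bounded away from zero and infinity.

\begin{theorem}\label{starthm}
Consider model~\eqref{star} with $d$ and $\theta$ fixed, and let $\log p=o(n)$.
\begin{enumerate}[(i)]
\item If $p^4/n\to\infty$, there is a constant $k>0$ such that, with probability tending to one, every pair of leaves satisfies
\[
r_z\geq k\min(1,p^2/n),\qquad P_{ij}\leq2\exp\{-k^2\min(n,p^4/n)/2\}.
\]
\item If $p^4/(n\log n)\to\infty$, then with probability tending to one every pair of leaves has $\sBF_{ij}\geq1$ and is selected by the Bonferroni procedure at any fixed level.
\end{enumerate}
\end{theorem}

\begin{remark}
In case (ii), any procedure that selects at least the Bonferroni edges has a false discovery proportion of at least $(d-1)/(d+1)$, with probability tending to one. This includes the Holm and Benjamini--Hochberg procedures. The failure is caused by the isolated vertices, which lead the marginal likelihood to shrink more strongly. It is not inherent in the problem, since the tests of \citet{ren} are asymptotically valid on such graphs even for $p$ much larger than $n$.
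\end{remark}

\subsection{Other tuning rules}\label{tuning}

The marginal likelihood could be replaced by an analytic rule \citep{ledoit,schafer} or by cross-validation, which aim to estimate the population correlation matrix $\Psi$ more accurately than $R$ does. The next result shows that any rule that achieves this aim meets the same barrier. It holds simultaneously for all values of $c$, and so covers even a rule that knows $\Sigma$.

\begin{theorem}\label{anyrule}
Let $p^4/n\to\infty$ and $\log p=o(n)$, and fix $\alpha,\gamma\in(0,1)$. Consider model~\eqref{star} with $d=2$ and $\theta^2=\min(1,pn^{-3/4})$. Then
\begin{enumerate}[(i)]
\item $\inf_c\|\widehat\Sigma_c-\Psi\|_F/\|R-\Psi\|_F\to0$ in probability;
\item with probability tending to one, every $c\in(0,\infty]$ that satisfies
\[
\|\widehat\Sigma_c-\Psi\|_F\leq(1-\gamma)\|R-\Psi\|_F
\]
gives $P_{12}\leq\alpha$, although $\omega_{12}=0$.
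\end{enumerate}
\end{theorem}

In this model shrinkage can remove almost all of the estimation error, yet removing any fixed fraction of it creates a false edge. A conflict of the same kind is known for the lasso, whose prediction-optimal penalty does not select neighbourhoods consistently \citep{meinshausen}.

\section{Future work}

Several questions remain. Corollary~\ref{size} gives the exact limit of the signed error, but determines the two-sided error only within a factor of two when $p^4$ is of order $n$. Theorem~\ref{cons} leaves open the boundary case $p^4\sim9n\log n$. Our upper bounds on error rates concern one edge at a time, and it would be useful to know the exact range of family-wise error control. Last, our lower bounds are proved for the identity target. It would be interesting to learn whether a prior mean fitted from a preliminary sparse graph can restore error control at a comparable computational cost.

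\begin{thebibliography}{99}
\bibitem[Ball(1997)]{ball} Ball, K. (1997). An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1--58. Cambridge University Press.
\bibitem[Bernal et~al.(2019)]{bernal19} Bernal, V., Bischoff, R., Guryev, V., Grzegorczyk, M. and Horvatovich, P. (2019). Exact hypothesis testing for shrinkage-based Gaussian graphical models. \emph{Bioinformatics}, 35, 5011--5017.
\bibitem[Bernal et~al.(2021)]{bernal21} Bernal, V., Bischoff, R., Horvatovich, P., Guryev, V. and Grzegorczyk, M. (2021). The `un-shrunk' partial correlation in Gaussian graphical models. \emph{BMC Bioinformatics}, 22, 424.
\bibitem[Chen(1979)]{chen} Chen, C.-F. (1979). Bayesian inference for a normal dispersion matrix and its application to stochastic multiple regression analysis. \emph{J. R. Stat. Soc. B}, 41, 235--248.
\bibitem[Davidson and Szarek(2001)]{davidson} Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366. North-Holland.
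\bibitem[Drton and Perlman(2007)]{drton} Drton, M. and Perlman, M.~D. (2007). Multiple testing and error control in Gaussian graphical model selection. \emph{Statist. Sci.}, 22, 430--449.
\bibitem[Giudici(1995)]{giudici} Giudici, P. (1995). Bayes factors for zero partial covariances. \emph{J. Statist. Plann. Inference}, 46, 161--174.
\bibitem[Hannart and Naveau(2014)]{hannart} Hannart, A. and Naveau, P. (2014). Estimating high dimensional covariance matrices: a new look at the Gaussian conjugate framework. \emph{J. Multivariate Anal.}, 131, 149--162.
\bibitem[Leday and Richardson(2018)]{leday} Leday, G.~G.~R. and Richardson, S. (2018). Fast Bayesian inference in large Gaussian graphical models. arXiv:1803.08155.
\bibitem[Ledoit and Wolf(2004)]{ledoit} Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. \emph{J. Multivariate Anal.}, 88, 365--411.
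\bibitem[Marshall and Olkin(1990)]{marshall} Marshall, A.~W. and Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. \emph{Aequationes Math.}, 40, 89--93.
\bibitem[Meinshausen and B\"uhlmann(2006)]{meinshausen} Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. \emph{Ann. Statist.}, 34, 1436--1462.
\bibitem[Ren et~al.(2015)]{ren} Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H.~H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.}, 43, 991--1026.
\bibitem[Sch\"afer and Strimmer(2005)]{schafer} Sch\"afer, J. and Strimmer, K. (2005). A shrinkage approach to large-scale covariance matrix estimation and implications for functional genomics. \emph{Stat. Appl. Genet. Mol. Biol.}, 4, Article 32.
\bibitem[Wasserman et~al.(2013)]{wasserman} Wasserman, L., Kolar, M. and Rinaldo, A. (2013). Estimating undirected graphs under weak assumptions. arXiv:1309.6933.
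\end{thebibliography}

\appendix
\section{Proofs}

All statistics are functions of $S$. After a rotation that removes the sample mean, we may therefore work with a matrix $X$ of $m=n-1$ independent $N_p(0,\Sigma)$ rows, and put $Y_j=\sqrt n\,X_j/\|X_j\|$. Symbols such as $X_j$, $W$ and $\xi_j$ now denote vectors in $\mathbb R^m$, and $M$ is an $m\times m$ matrix. Note that $r_z=r(X_a^TMX_a)$. We write $\psi$ for the digamma function and use the standard bounds
\begin{equation}\label{trigamma}
1/x<\psi'(x)<1/(x-1/2),\qquad x>1/2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{score}]
Differentiating $\ell$ gives the stated identity with
\[
g(c)=\frac{p(p+1)}c-\sum_{k=1}^pG_k,\qquad
G_k=\log\frac Nc-\psi\Bigl(\frac{c+n+k+1}2\Bigr)+\psi\Bigl(\frac{c+k+1}2\Bigr).
\]
The limit of $cg(c)$ follows. Integrating~\eqref{trigamma} gives
\[
\log\frac{c+k}c+\log\frac N{N-(p+1-k)}\ \leq\ G_k\ \leq\ \log\frac{c+k+1}c+\log\frac N{N-(p-k)} .
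\]
Let $L=\nu^{-1}\log(N/c)$ be the average of $1/x$ over $[c,N]$, so that $c^{-1}-L=\phi(N/c)/\nu$.

(i) Reindexing the second logarithm in the lower bound, we obtain
\[
\sum_kG_k\geq\sum_{k=1}^p\int_0^k\Bigl(\frac1{c+t}+\frac1{N-t}\Bigr)dt .
\]
The integrand decreases on $[0,\nu/2]$, where its average is $2L$. Since $k\leq p\leq\nu/2$, the $k$th integral is at least $2kL$. Hence $g(c)\leq p(p+1)(c^{-1}-L)=\varepsilon\phi(N/c)$.

(ii) Sum the bounds $G_k\geq\log(1+k/c)\geq k/(c+p)$.

(iii) As $1/x$ is decreasing, $\log\{N/(N-j)\}\leq jL$ for $0\leq j\leq\nu$. Thus $G_k\leq(k+1)/c+(p-k)L$, and summing gives $g(c)\geq\frac12p(p-1)(c^{-1}-L)$.
\end{proof}

In the next two proofs we put $x=\{c/(c+e_1)\}^{1/2}$ and $y=\{c/(c+e_p)\}^{1/2}$. The right side of~\eqref{eta} is $\artanh x-\artanh y$, so that
\begin{equation}\label{xy}
\eta=\frac{(x-y)^2}{(1-xy)^2},\qquad1-\eta=\frac{(1-x^2)(1-y^2)}{(1-xy)^2}.
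\end{equation}

\begin{proof}[Proof of Proposition~\ref{kant}]
The matrix $M$ dominates the projection onto the orthogonal complement of the columns of $Y_b$, so $U\preceq Z$.

For the other inequality, let $Q=c(S+cI_p)^{-1}$, whose spectrum lies in $[y^2,x^2]$, and let $f(t)=t/(1-t)$. Then $f(Q)=cS^{-1}$ and $Q_{aa}=c(Z+cI_2)^{-1}$, which give
\[
f(Q)_{aa}=cU^{-1},\qquad f(Q_{aa})=cZ^{-1}.
\]
The affine function $f_0(t)=(t-x^2y^2)/\{(1-x^2)(1-y^2)\}$ agrees with the convex function $f$ at $y^2$ and $x^2$, so $f\leq f_0$ between these points. The identity
\[
t(1-xy)^2-(t-x^2y^2)(1-t)=(t-xy)^2
\]
and~\eqref{xy} show that $(1-\eta)f_0\leq f$ on $(0,1)$. Therefore
\[
(1-\eta)f(Q)_{aa}\preceq(1-\eta)f_0(Q)_{aa}=(1-\eta)f_0(Q_{aa})\preceq f(Q_{aa}).
\]
Inverting gives $(1-\eta)Z\preceq U$.

Now rescale $Z$ and $U$ to have determinant one. For some $s,t>0$ they become
\[
\tilde Z=\begin{pmatrix}s\cosh\zeta_z&\sinh\zeta_z\\ \sinh\zeta_z&s^{-1}\cosh\zeta_z\end{pmatrix},\qquad
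\tilde U=\begin{pmatrix}t\cosh\zeta_u&\sinh\zeta_u\\ \sinh\zeta_u&t^{-1}\cosh\zeta_u\end{pmatrix}.
\]
The eigenvalues of $\tilde Z\tilde U^{-1}$ are $\lambda\geq1$ and $1/\lambda$, with $\lambda^2\leq1/(1-\eta)$. Taking the trace,
\[
\lambda+\lambda^{-1}=(s/t+t/s)\cosh\zeta_z\cosh\zeta_u-2\sinh\zeta_z\sinh\zeta_u\geq2\cosh(\zeta_z-\zeta_u).
\]
Hence $|\zeta_z-\zeta_u|\leq\log\lambda\leq-\frac12\log(1-\eta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{entropy}]
Put $k=N/c$. For all $s,t>0$ we have
\[
\phi(ks^2)+\phi(kt^2)=k(s-t)^2+2\phi(kst).
\]
Keep only the terms $l=1$ and $l=p$ of the sum. Applying this identity first to $(x,y)$ and then to $(1,xy)$ gives
\begin{align*}
\phi(kx^2)+\phi(ky^2)&=\eta k(1-xy)^2+2\phi(kxy)\\
&\geq\eta\{k(1-xy)^2+2\phi(kxy)\}=\eta\{\phi(k)+\phi(kx^2y^2)\}\geq\eta\phi(k).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
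By Propositions~\ref{score} and~\ref{entropy},
\begin{equation}\label{key}
\ell'(c)\geq0\quad\Longrightarrow\quad\eta(c)\leq g(c)/\phi(N/c)\leq\varepsilon .
\end{equation}
As $S$ is nonsingular, $\ell(c)\to-\infty$ when $c\to0$, so $\hc>0$. If $\hc<\infty$, then $\ell'(\hc)=0$ and~\eqref{key} applies. If $\hc=\infty$, then $\ell$ is not eventually strictly decreasing. Hence~\eqref{key} applies along a sequence $c\to\infty$, and we pass to the limit. Proposition~\ref{kant} and the identity $1-\varepsilon=(n+1-p^2)/\nu$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Fix $n$ and $p$, and let $h$ and $\tau$ tend to zero along sequences. We argue for a fixed realization of the underlying vectors, which almost surely are in general position. Steps 1 to 4 assume $n\geq p$.

\emph{Step 1: the small eigenvalues.} Fix $\tau$. Let $\mathcal L$ be the span of $V,X_5,\dots,X_p$. Write the component of $W$ orthogonal to $\mathcal L$ as $s_bw$, with $s_b>0$ and $\|w\|=1$. Let $\Pi$ be the projection onto the orthogonal complement of $\mathcal L+\mathbb Rw$, which is the column space of $Y_b$ for every $h$.

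As $h\to0$, $S$ converges to a matrix of rank $p-1$, so $e_2$ stays away from zero. If $n=p$, then $e_1=0$. If $n>p$, let $s>0$ be the distance from $W$ to the span of $\mathcal L$, $X_1$ and $X_2$. Write $X=X^\circ A$, where $X^\circ$ is $X$ with $X_4$ replaced by $W$. Since $W=(X_4-X_3)/h$, the fourth column of $hA^{-1}$ is $u=(0,0,-1,1,0,\dots,0)^T$, and its other columns tend to zero. The $(4,4)$ entry of $(X^{\circ T}X^\circ)^{-1}$ is $s^{-2}$, so $h^2(X^TX)^{-1}\to s^{-2}uu^T$. The same computation applies to $X_b$. Writing $e_b$ for the smallest eigenvalue of $S_{bb}$, we find
\begin{equation}\label{small}
e_1\sim\frac{nh^2s^2}{2\|V\|^2}\quad(n>p),\qquad e_b\sim\frac{nh^2s_b^2}{2\|V\|^2}\quad(n\geq p).
\end{equation}
The limit of $Y_bY_b^T$ has column space $\mathcal L$. Thus the unit eigenvector $w_h$ of $Y_bY_b^T$ for the eigenvalue $e_b$ tends to $w$ up to sign, and the other nonzero eigenvalues stay away from zero. Consequently
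\begin{equation}\label{Mexp}
M=\Pi+\frac c{c+e_b}\,w_hw_h^T+M',\qquad M'\succeq0,\quad\|M'\|=O(c).
\end{equation}

\emph{Step 2: the derivative near zero.} As $c\to0$, Proposition~\ref{score} gives, uniformly for small $h$,
\begin{equation}\label{near0}
2c\,\ell'(c)=\nu\Bigl(\varepsilon-\frac c{c+e_1}\Bigr)+o(1).
\end{equation}
Indeed, the terms $\phi\{N/(c+e_l)\}$ with $l\geq2$ are bounded, and $c\log(c+e_1)\to0$.

\emph{Step 3: the case $n\geq p^2$.} Since $e_1\to0$ and $e_p\geq n$, we have $\eta(c)\to1$ as $h\to0$, for each fixed $c>0$. As $\eta$ is nondecreasing and $\eta(\hc)\leq\varepsilon<1$, it follows that $\hc\to0$. Then $\ell'(\hc)=0$ and~\eqref{near0} give $\hc/e_1\to\kappa$.

Let $v=X_a^Tw$, $\xi=(\xi_1,\xi_2)$ and $U_0=\xi^T\Pi\xi$. The projection $\Pi$ has rank $n-p+1$ and is independent of $\xi$, so $U_0\sim W_2(I_2,n-p+1)$. Also $r_u=r(U_0)$. By~\eqref{small} and~\eqref{Mexp}, as $h\to0$,
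\[
X_a^TMX_a\to\tau^2U_0+\frac{\kappa s^2}{\kappa s^2+s_b^2}\,vv^T .
\]
This limit is positive definite and $\hc\to0$, so $r_q-r_z\to0$. Projecting orthogonally to $\mathcal L$ gives
\[
s^2=\min_{t\in\mathbb R^2}\{(s_b-t^Tv)^2+\tau^2t^TU_0t\}=\frac{s_b^2}{1+\tau^{-2}v^TU_0^{-1}v}.
\]
The limit of $\tau^{-2}X_a^TMX_a$ is therefore
\[
U_0+\frac{\kappa\,vv^T}{(1+\kappa)\tau^2+v^TU_0^{-1}v}.
\]
As $\tau\to0$ we have $v\to s_b1_2$, which gives $r^*$. At $U_0=I_2$, $r^*=\kappa/(2+\kappa)$ and $\artanh r^*-\artanh r(U_0)=\frac12\log(1+\kappa)=\Delta$. This difference is continuous in $U_0$, which has a positive density. Part (i) follows.

\emph{Step 4: the case $p\leq n<p^2$.} Here $\varepsilon\geq1$. Fix $C>0$. For small $h$, \eqref{near0} shows that $\ell'>0$ on $(0,Ch^2]$. This is immediate if $\varepsilon>1$. If $\varepsilon=1$, then $n>p$, and~\eqref{small} keeps $c/(c+e_1)$ away from one on this interval. As $C$ is arbitrary, $\hc/e_b\to\infty$, and~\eqref{Mexp} gives $\liminf_{h\to0}W^TMW\geq s_b^2$.

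Now $r_z$ is the cosine of the angle between the vectors $M^{1/2}W+\tau M^{1/2}\xi_i$, $i=1,2$. Since $M\preceq I$ and $s_b$ does not depend on $\tau$, we conclude that $\lim_{\tau\to0}\liminf_{h\to0}r_z=1$. Fatou's lemma gives part (ii) in this case.

\emph{Step 5: the case $n<p$.} Take $h=1$. Since $m\leq p-2$, the matrix $Y_bY_b^T$ is nonsingular, and it does not depend on $\tau$. Its condition number bounds that of $M$ for every $c$. The argument on angles, applied to $M/\|M\|$, shows that $r_z\to1$ as $\tau\to0$, uniformly in $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{size}]
By passing to subsequences, we may assume that $\mu_n\to\mu\in[0,\infty]$. The event $P_{12}\leq\alpha$ is the event $\sqrt n|\zeta_z|\geq z_n$, for a deterministic sequence $z_n\to z$.

If $n\geq p^2$, then $U_0/n=I_2+O_p(n^{-1/2})$, and hence
\begin{equation}\label{rstar}
r^*=\{1+o_p(1)\}\,\frac{(U_0)_{12}/n+t_n}{1+t_n},\qquad t_n=\frac\kappa2\{1+o_p(1)\},
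\end{equation}
where $(U_0)_{12}/\sqrt n$ converges in distribution to $N(0,1)$.

Suppose that $\mu<\infty$. Then $\sqrt n\kappa/2$ and $\sqrt n\Delta$ both tend to $\mu$. By~\eqref{rstar}, $\sqrt n\,r^*$ converges to $N(\mu,1)$, and Theorem~\ref{lower}(i) gives the lower bounds. Under every null model $r_u$ has the law of $r(U_0)$, so $\sqrt n\zeta_u$ converges to $N(0,1)$ uniformly. Theorem~\ref{upper} then gives the upper bounds.

If $\mu=\infty$, then $\pi_n^+\to1$. This follows from Theorem~\ref{lower}(ii) when $n<p^2$, and from~\eqref{rstar} and $\kappa\geq\varepsilon$ otherwise. Finally, $\Phi(\mu-z)+\Phi(-\mu-z)>\alpha$ for all $\mu>0$.
\end{proof}

The remaining proofs use bounds on the Bayes factor. We have $K(x)=2\Gamma(\frac x2)/\{(x-1)\Gamma(\frac{x+1}2)\}$, so~\eqref{trigamma} gives
\[
-\frac3{2(x-1)}\leq(\log K)'(x)\leq-\frac1{x-1}-\frac1{2(x+1)}\leq-\frac3{2x}.
\]
Moreover $r_q^2\leq-\log(1-r_q^2)\leq2\log\cosh\zeta_z\leq\zeta_z^2$, because $|r_q|\leq|r_z|$. Hence
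\begin{equation}\label{bf}
\frac N2r_q^2-\frac32\log\frac{N-1}{\delta-1}\ \leq\ \log\sBF_{12}\ \leq\ \frac N2\zeta_z^2-\frac32\log\frac N\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{cons}]
By passing to subsequences, we may assume that $p^4/(n\log n)\to B\in[0,\infty]$.

(i) Here $B<9$, $\varepsilon\to0$ and $n\varepsilon^2=\{B+o(1)\}\log n$. With probability tending to one, some sample correlation exceeds $\rho/2$ in absolute value, and then $e_p/e_1\geq1+\rho$. We work on this event. With $t=\hc/e_1$, Theorem~\ref{upper} and~\eqref{eta} give
\[
\arsinh\sqrt t-\arsinh\sqrt{t/(1+\rho)}\leq\artanh\sqrt\varepsilon .
\]
The left side is increasing in $t$ and is asymptotic to a positive multiple of $\sqrt t$ at zero. So $t=O(\varepsilon)$. Since $e_1\leq n$, we obtain $\hc=O(p^2)$ and $N\sim n$. Since $Z\succeq U\succeq e_1I_2$, we also obtain $r_q=\{1+O(\varepsilon)\}r_z$.

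Under the alternative, $|r_u|\geq\rho-o_p(1)$ and $\Delta\to0$. Thus $|r_q|\geq\rho-o_p(1)$, and the lower bound in~\eqref{bf} tends to infinity.

Under the null hypothesis $\zeta_u=O_p(n^{-1/2})$, so Proposition~\ref{kant} and~\eqref{bf} give
\[
\log\sBF_{12}\leq\frac n8\eta(\hc)^2-\frac32\log\frac n\delta+o_p(\log n).
\]
If $\hc\leq p\log n$, then $\delta\leq n^{1/4+o(1)}$. Using $\eta(\hc)\leq\varepsilon$, the right side is at most $\{(B-9)/8+o_p(1)\}\log n$. If $\hc>p\log n$, Proposition~\ref{score}(ii) gives $g(\hc)\leq\{1+o(1)\}p(p+1)/(2\hc)$, while $\phi(N/\hc)\sim\nu/\hc$ because $\hc=o(n)$. So~\eqref{key} improves to $\eta(\hc)\leq\{1/2+o(1)\}\varepsilon$. As $\delta\leq n^{1/2+o(1)}$, the right side is then at most $\{(B-24)/32+o_p(1)\}\log n$. Both bounds tend to $-\infty$.

(ii) It suffices to show that the supremum of $\Pr(\sBF_{12}\geq1)$ over null models in $\mathcal M_\rho$ tends to one. Suppose that $9<B<\infty$. Model~\eqref{extremal} belongs to $\mathcal M_\rho$ for small $h$. By Theorem~\ref{lower}(i), as $h\to0$ and then $\tau\to0$, the lower bound in~\eqref{bf} converges in distribution to
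\[
\frac\nu2(r^*)^2-\frac32\log\frac{n+p}p .
\]
By~\eqref{rstar}, this equals $\{(B-9)/8+o_p(1)\}\log n$, as required. If $B=\infty$, apply Theorem~\ref{starthm}(ii), which is proved independently below, with $\theta/(1+\theta^2)^{1/2}\geq\rho$.
\end{proof}

For the star model we need estimates that are uniform in $c$. Let $\beta(c)=\lambda_{\min}(M)/\lambda_{\max}(M)$. Below, $C\geq1$ denotes a constant that does not depend on $n$, $p$ or $c$, and that may change from line to line.

\begin{lemma}\label{starlemma}
Consider model~\eqref{star} with $d$ fixed, $\theta$ bounded, $p\to\infty$ and $\log p=o(n)$. Then $\|R-\Psi\|_F^2=\{1+o_p(1)\}p^2/n$. Moreover, if $b_n$ is a deterministic sequence with $\sqrt n\,b_n\to\infty$, the following hold with probability tending to one.
\begin{enumerate}[(a)]
\item If $p\geq5n/4$, the eigenvalues of $Y_bY_b^T$ lie in $[p/C,Cp]$, and $\beta(c)\geq1/C$ for all $c$.
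\item If $p<5n/4$, at most $(p-\lfloor0.99n\rfloor)_+$ eigenvalues of $S$ are below $n/C$, and $\beta(c)\geq\lambda_{\min}(M)\geq\min(1,c/n)/C$ for all $c$.
\item For all $c$ with $\theta^2\beta(c)\geq b_n$, we have $r_z\geq\theta^2\beta(c)/C$ and $Z_{12}\geq n\theta^2\lambda_{\min}(M)/C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The columns $Y_{d+1},\dots,Y_p$ are independent and uniform on a sphere. Their squared correlations are therefore pairwise independent, with mean $1/m$ and variance at most $2/m^2$. By Chebyshev's inequality they contribute $\{1+o_p(1)\}p^2/n$ to $\|R-\Psi\|_F^2$. The $O(p)$ entries that involve a leaf contribute $O_p(p/n)$.

Since $\log p=o(n)$, a chi-squared tail bound and a union bound give $n/C\leq\|X_j\|^2\leq Cn$ for all $j$, with probability tending to one. On this event, for any fixed set $J$ of columns, $Y_J$ is a standard Gaussian matrix multiplied on the right by a square matrix with singular values in $[1/C,C]$. For $k\geq l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem~II.13]{davidson}. The eigenvalues of $M$ are $c/(c+\lambda)$, where $\lambda$ ranges over those of $Y_bY_b^T$. Taking $J=b$ thus proves (a) and the second claim of (b). Taking for $J$ the first $\min(p,\lfloor0.99n\rfloor)$ columns and using interlacing proves the first claim of (b).

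For (c), condition on $X_b$ and use an orthonormal eigenbasis of $Y_bY_b^T$, ordered by increasing eigenvalue. For every $c$, the matrix $\bar M=M/\lambda_{\max}(M)$ is diagonal in this basis, with nonincreasing entries $w_1,\dots,w_m\in[\beta(c),1]$. If $x_k$ are the coordinates of $X_{d+1}$, then
\[
X_1^T\bar MX_2=\theta^2\sum_kw_kx_k^2+\sum_kw_kE_k,\qquad E_k=\theta x_k(\xi_{1k}+\xi_{2k})+\xi_{1k}\xi_{2k}.
\]
By summation by parts, the last sum is bounded in absolute value by $H=\max_j|\sum_{k\leq j}E_k|$, which does not depend on $c$. The $E_k$ are conditionally independent and centred, with total variance $2\theta^2\|X_{d+1}\|^2+m$. Kolmogorov's maximal inequality gives $H=O_p(\sqrt n)$. With probability tending to one, we therefore have $X_1^T\bar MX_2\geq n\theta^2\beta(c)/C$ for all $c$ with $\theta^2\beta(c)\geq b_n$. Both claims follow, since $X_i^T\bar MX_i\leq Cn$ and $Z_{12}=n\lambda_{\max}(M)X_1^T\bar MX_2/(\|X_1\|\|X_2\|)$.
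\end{proof}

\begin{proof}[Proof of Theorem~\ref{starthm}]
There are finitely many pairs of leaves, so it suffices to treat $a=\{1,2\}$. We work on the events of Lemma~\ref{starlemma}, and may also assume that $\|R-I_p\|_F^2\leq C(1+p^2/n)$.

(i) We first show that
\begin{equation}\label{clow}
\hc\geq\min(n,p^2)/C\qquad\text{if }p<5n/4 .
\end{equation}
Each eigenvalue below $n/C$ contributes at most $\phi(N/c)$ to the sum in Proposition~\ref{score}. For large $n$ there are at most $0.8\,p(p-1)/(2\nu)$ such eigenvalues. This follows from Lemma~\ref{starlemma}(b), because $2(t-0.99)(1+t)/t^2<0.75$ for $0.99\leq t\leq1.25$. Since $\phi(x)\leq(x-1)^2/x$, the other eigenvalues contribute at most
\[
\sum_{e_l\geq n/C}\frac{(\nu-e_l)^2}{N(c+e_l)}\leq\frac C{n^2}\bigl\{n^2\|R-I_p\|_F^2+p(p+1)^2\bigr\}\leq C(1+p^2/n).
\]
For $c\leq\nu/3$ we have $\phi(N/c)\geq\nu/(2c)$. Proposition~\ref{score}(iii) then gives
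\[
2\ell'(c)\geq\frac{p(p-1)}{20c}-C(1+p^2/n).
\]
This is positive for $c\leq\min(n,p^2)/C$ with $C$ large enough, which proves~\eqref{clow}.

By~\eqref{clow} and Lemma~\ref{starlemma}(a,b), $\beta(\hc)\geq\min(1,p^2/n)/C$ for all $p$. As $p^4/n\to\infty$, Lemma~\ref{starlemma}(c) applies and gives the bound on $r_z$. A $Beta(1/2,(n-1)/2)$ variable is a squared coordinate of a uniform unit vector in $\mathbb R^n$. The bound on spherical caps \citep[Lemma~2.2]{ball} therefore gives $P_{12}\leq2\exp(-nr_z^2/2)$.

(ii) The assumptions imply $\min(n,p^4/n)/\log p\to\infty$. Hence the bound on $P_{12}$ is $o(p^{-2})$, and the Bonferroni procedure selects the pair.

We turn to the Bayes factor. If $p\geq5n/4$, all eigenvalues of $M$ are within a constant factor of $c/N$. So $Z_{12}\geq nc/(CN)$ and $c+Z_{ii}\leq Cc$, whence $r_q\geq n/(CN)$. If $p<5n/4$, then $Z_{12}\geq\min(\hc,n)/C$ and $\hc+Z_{ii}\leq N$, whence $r_q\geq\min(\hc,n)/(CN)$.

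If $p\geq5n/4$ or $\hc\geq n$, then $N\leq3(\delta-1)$, and~\eqref{bf} gives
\[
\log\sBF_{12}\geq\frac{n^2}{CN}-\frac{3n}{2(\delta-1)}\geq\frac nN\Bigl(\frac nC-\frac92\Bigr)\geq0
\]
for large $n$. This inequality passes to the limit if $\hc$ is an end point. In the remaining case $N\leq Cn$, and~\eqref{bf} and~\eqref{clow} give $\log\sBF_{12}\geq\min(n,p^4/n)/C-\frac32\log(Cn)$, which tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{anyrule}]
We have $\|\Psi-I_p\|_F^2\leq6\theta^2=o(p^2/n)$, because $\theta^2n/p^2\leq n^{1/4}/p\to0$. Lemma~\ref{starlemma} therefore gives
\[
\|I_p-\Psi\|_F=o_p(1)\,\|R-\Psi\|_F,\qquad\|R-I_p\|_F=\{1+o_p(1)\}\|R-\Psi\|_F .
\]
The first relation proves (i), since $\widehat\Sigma_\infty=I_p$. For (ii), the triangle inequality gives
\[
\|\widehat\Sigma_c-\Psi\|_F\geq\|R-\Psi\|_F-\frac c{c+n}\|R-I_p\|_F .
\]
With probability tending to one, every $c$ that satisfies the condition in (ii) thus has $c\geq\gamma n/2$, and so $\beta(c)\geq\gamma/C$ by Lemma~\ref{starlemma}(a,b). Since $\sqrt n\,\theta^2=\min(\sqrt n,pn^{-1/4})\to\infty$, Lemma~\ref{starlemma}(c) gives $r_z\geq\gamma\theta^2/C$ for all these $c$ at once. Hence $P_{12}\leq2\exp(-n\gamma^2\theta^4/C)$, which tends to zero.
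\end{proof}

\end{document}
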